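\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Erw}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathrm{T}}

\title{Coordinated Online Learning with Coupled Constraints beyond Square-Summable Step Sizes:\\ The Exact Region of Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prices can lead selfish agents, who learn by mirror ascent from noisy gradients, to an equilibrium that respects shared resource constraints. For the pricing method MAARP, Tampubolon and Boche give almost sure convergence of the agents' actions for step sizes of order $n^{-p}$ with $p>1/2$, and leave the case $p\le 1/2$ open. We settle this question under their assumptions on the game. Let the augmentation weight of the prices be of order $n^{-q}$, and let the noise have bounded conditional moments of order $m>1$. We prove that the actions converge almost surely in every such game if and only if $pm>1$ and at least one of $p>1/2$ and $q<p$ holds. For bounded or Gaussian noise, every $p\in(0,1]$ is therefore admissible. In the new range $q<p\le1/2$, the prices converge as well, to the Lagrange multiplier of least norm. For $p\le1/2$, the originally proposed choice $q=p$ can fail on every sample path, even with arbitrarily small bounded noise. We show that it remains valid at nondegenerate equilibria.
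\end{abstract}

\section{Introduction}
Users of a power grid or a communication network pursue their own interests while drawing on the same limited capacities. Such a system is naturally described as a repeated game with coupled constraints. Its operator usually cannot dictate how the users learn, but can decide what the resources cost.

\paragraph*{Online Learning and Resource Pricing}
Tampubolon and Boche \cite{TB} proposed mirror ascent augmented resource pricing (MAARP) for this situation. Each agent performs mirror ascent with step size $\gamma_n$ on her utility minus her payments. Each resource adjusts its price according to its load and damps it with an augmentation weight $\alpha_n$. The main theorem of \cite{TB} states that, in a strictly monotone game, the actions converge almost surely (a.s.) to the variational Nash equilibrium. Among its hypotheses are $\sum\gamma_n^2<\infty$ and $\sum\gamma_n\alpha_n<\infty$.

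\paragraph*{Problem Description}
These hypotheses exclude $\gamma_n=\Theta(n^{-1/2})$, which is the standard learning rate of a no-regret agent and the one used in the simulations of \cite{TB}. For $\gamma_n=\Theta(n^{-p})$ with $p\le1/2$, the statements of \cite{TB} concern only ergodic averages. Convergence of the actions actually played is posed there as an open problem.

\paragraph*{Our Contributions}
We solve this problem without altering the update rules. Let $\alpha_n$ be of order $n^{-q}$, and let the noise have bounded conditional $m$-th moments.
\begin{itemize}
\item MAARP converges a.s.\ in all games considered in \cite{TB} if and only if $pm>1$ and either $p>1/2$ or $q<p$ (Theorem \ref{Thm:Main}). The principal ingredient is a convergence theorem that needs neither of the two summability conditions above and also identifies the limit of the prices (Theorem \ref{Thm:Slow}).
\item In the square-summable regime, we remove three hypotheses of \cite{TB}: reciprocity, trackability, and finite variance (Theorem \ref{Thm:Sum}).
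\item For $p\le1/2$ and $q\ge p$, we construct a strongly monotone game with two agents and one resource in which the actions never settle (Theorem \ref{Thm:Counter}). For the schedule $q=p$ of \cite{TB} and $pm>1$, failure is possible only at degenerate equilibria (Theorem \ref{Thm:Nondeg}).
\end{itemize}

\subsection*{Relation to Prior Works}
\paragraph{Learning in Games}
Without coupled constraints, convergence of mirror ascent in strictly monotone games is established in \cite{MZ} and, in a broader stochastic approximation framework, in \cite{MHC}. Like these works and \cite{TB}, we use the Fenchel coupling of \cite{MS}. Their arguments rest on an energy that decreases strictly away from the solution. With prices this property is lost, because the game exerts no restoring drift on that energy when the actions are right and the prices are wrong.

\paragraph{Stochastic Approximation}
Step sizes that are not square-summable are classical when the mean dynamics has a strict Lyapunov function \cite{Benaim}. The condition $\sum\gamma_n^m<\infty$ for noise with $m$ moments is studied in \cite{NNNM}. The threshold $pm>1$ is thus not new in itself, and our noise estimate uses the truncation method of Fuk and Nagaev \cite{FN}. Our contribution is the second threshold, $q<p$, and the two arguments which show that it is exact.

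\paragraph{Generalized Nash Equilibria and Regularization}
Other methods reach last-iterate convergence by growing sample batches \cite{FG,LCXX}, or by adding a Tikhonov or anchoring term to the agents' updates \cite{TW,KA}. Several of them cover merely monotone problems, and \cite{KA} gives a rate. They concern different algorithms and do not decide the question for MAARP. The convergence theorems of \cite{LCXX,TW} for functional constraints also assume square-summable steps. Damping of the multipliers is used in \cite{MJY}, and selection of a least-norm solution by vanishing regularization is classical \cite[Sec.~12.2]{FP}. Our corrected energy is built from a dual solution of the selection problem, an object that also underlies exact regularization \cite{FT}.

\paragraph{Geometry and Memory of Mirror Ascent}
Pauwels \cite{Pauwels} showed that, for Legendre regularizers, reciprocity holds exactly on polytopes. Proposition \ref{Prop:Poly} is the version of his result that we need. The long memory of the score vector has been used to prove slow convergence in zero-sum games \cite{Cai} and non-convergence in constrained optimization \cite{APPS}. Our counterexample uses the same memory together with a drift of the price caused by noise.

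\subsection*{Paper Organization}
Sections \ref{Sec:Model} and \ref{Sec:Alg} describe the model and the method. Section \ref{Sec:Conv} states the main theorem and proves its positive part. Section \ref{Sec:Non} proves the negative part, and Section \ref{Sec:Nondeg} treats nondegenerate equilibria. The facts about polytopes are proved in the appendix.

\subsection*{Basic Notations}
We write $[N]=\{1,\dots,N\}$. The norm on the action space is $\norm{\cdot}$, its dual is $\norm{\cdot}_*$, and $|\cdot|$ is the Euclidean norm. The Euclidean projection onto a set $S$ is $\Pi_S$. A filtration $(\mathcal F_n)$ is fixed, and $\Erw_n=\Erw[\,\cdot\,|\mathcal F_n]$. The letter $C$ denotes a finite constant that does not depend on time and may change from line to line. In pathwise arguments it may depend on the sample path.

\section{Model Description and Preliminaries}\label{Sec:Model}
\subsection{Games with Coupled Constraints}
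Agent $i\in[N]$ has a non-empty compact convex action set $\X_i$ and a utility $u_i$ on $\X=\prod_i\X_i\subset\R^D$. We put $v=(\nabla_{x^{(i)}}u_i)_{i\in[N]}$. The overloads of the resources are given by $g:\X\to\R^R$, and $\mathcal Q=\{x\in\X:g(x)\le0\}$. The following hypotheses of \cite{TB} are in force throughout.

\begin{assum}\label{A1}
Each $u_i$ is concave in $x^{(i)}$. The map $v$ is continuous and strictly monotone: $\inn{v(x)-v(x')}{x-x'}<0$ for $x\ne x'$.
\end{assum}
\begin{assum}\label{A2}
Each $g_r$ is convex and continuously differentiable.
\end{assum}
\begin{assum}[Slater's Condition]\label{A3}
Some $x$ in the relative interior of $\X$ satisfies $g(x)<0$.
\end{assum}

The variational Nash equilibrium is the unique $x_*\in\mathcal Q$ with $\inn{v(x_*)}{x-x_*}\le0$ for all $x\in\mathcal Q$ \cite{FP}. Write $v_*=v(x_*)$, $A=\nabla g(x_*)$, and $I=\{r:g_r(x_*)=0\}$. By the Kuhn--Tucker theorem \cite[Sec.~28]{Rock}, the closed convex set of multipliers
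\[
\mathcal M=\{\lambda\in\R^R_{\ge0}:\ \lambda^r=0\text{ for }r\notin I,\ \ \inn{v_*-A^\T\lambda}{x-x_*}\le0\text{ for all }x\in\X\}
\]
is non-empty. It need not be a singleton. Let $\lambda_*$ be its element of least Euclidean norm, and put $w=v_*-A^\T\lambda_*$.

\subsection{Mirror Map and Fenchel Coupling}
Agent $i$ has a continuous regularizer $\psi_i$ on $\X_i$ that is $K$-strongly convex for a norm $\norm{\cdot}_i$. Let $\norm{x}^2=\sum_i\norm{x^{(i)}}_i^2$ and $\psi(x)=\sum_i\psi_i(x^{(i)})$. Define $\psi^*(y)=\max_{x\in\X}\{\inn yx-\psi(x)\}$. The maximizer is the mirror map $\Phi(y)$, and the Fenchel coupling is $F(z,y)=\psi(z)+\psi^*(y)-\inn yz$. The map $\Phi$ is $(1/K)$-Lipschitz, and for $z\in\X$ we have \cite{MS,MZ}
\begin{align}
F(z,y)&\ge\tfrac K2\norm{\Phi(y)-z}^2,\label{Eq:F1}\\
F(z,y')&\le F(z,y)+\inn{y'-y}{\Phi(y)-z}+\tfrac1{2K}\norm{y'-y}_*^2.\label{Eq:F2}
\end{align}
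The last structural hypothesis of \cite{TB} will be imposed only where stated.

\begin{assum}[Reciprocity]\label{A4}
For every $z\in\X$, $\Phi(y_n)\to z$ implies $F(z,y_n)\to0$.
\end{assum}
\begin{proposition}\label{Prop:Poly}
Assumption \ref{A4} holds if and only if $\X$ is a polytope.
\end{proposition}

\section{Mirror Ascent with Augmented Prices}\label{Sec:Alg}
Fix deterministic sequences $\gamma_n>0$, $\alpha_n\ge0$ and an initial state $Y_0\in\R^D$, $\Lambda_0\in\R^R_{\ge0}$. MAARP generates scores $Y_n$, actions $X_n=\Phi(Y_n)$, and prices $\Lambda_n$ by
\begin{equation}\label{Eq:Alg}
\begin{split}
Y_{n+1}&=Y_n+\gamma_n\big(v(X_n)-\nabla g(X_n)^\T\Lambda_n+M_{n+1}\big),\\
\Lambda_{n+1}&=\Pi_{\R^R_{\ge0}}\big(\Lambda_n+\gamma_n(g(X_n)-\alpha_n\Lambda_n)\big).
\end{split}
\end{equation}
The noise $(M_n)$ is a martingale difference sequence. Given $\sigma>0$, we say that it has \emph{order} $m\in(1,\infty)$ if $\Erw_n\norm{M_{n+1}}_*^m\le\sigma^m$ a.s.\ for all $n$. It has order $\infty$ if $\norm{M_n}_*\le\sigma$ a.s.\ for all $n$. The matching step size condition is
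\begin{equation}\label{Eq:Step}
\sum_n\gamma_n=\infty,\qquad\text{and}\qquad\sum_n\gamma_n^m<\infty\ \text{ if }m<\infty.
\end{equation}
Let $C_1$ satisfy $\norm{\nabla g(x)^\T\lambda}_*\le C_1|\lambda|$ for all $x\in\X$ and $\lambda\ge0$. The \emph{trackability} condition of \cite{TB} is
\begin{equation}\label{Eq:Track}
\gamma_n(\alpha_n^2+C_1^2/K)\le\alpha_n/2\quad\text{for all large }n.
\end{equation}
It is met there by taking $\alpha_n=\kappa\gamma_n$ with $\kappa>2C_1^2/K$.

\section{Convergence Analysis of MAARP}\label{Sec:Conv}
Our main result determines all polynomial schedules for which MAARP always converges.

\begin{theorem}\label{Thm:Main}
Let $\gamma_n=\gamma(n+1)^{-p}$ and $\alpha_n=\alpha(n+1)^{-q}$, where $\gamma,\alpha,q>0$ and $p\in(0,1]$. Let $m\in(1,\infty]$ and $\sigma>0$. The following are equivalent:
\begin{enumerate}
\item For all games and regularizers satisfying Assumptions \ref{A1}--\ref{A4}, all initial states, and all noises of order $m$, we have $X_n\to x_*$ a.s.
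\item $pm>1$, and at least one of $p>1/2$ and $q<p$ holds.
\end{enumerate}
If $pm>1$, $q<p$, and $p+q\le1$, then in 1) we also have $\Lambda_n\to\lambda_*$ a.s.
\end{theorem}

The positive part follows from two theorems for general schedules. The first covers the range left open in \cite{TB}.

\begin{theorem}\label{Thm:Slow}
Suppose that Assumption \ref{A4} holds, that the noise has order $m\in(1,\infty]$, and that \eqref{Eq:Step} holds. Let $(\alpha_n)$ be positive and eventually non-increasing, with
\begin{equation}\label{Eq:Slow}
\alpha_n\to0,\qquad\sum_n\gamma_n\alpha_n=\infty,\qquad\gamma_n\ln n=o(\alpha_n).
\end{equation}
Then $(X_n,\Lambda_n)\to(x_*,\lambda_*)$ a.s.
\end{theorem}

The second contains the main theorem of \cite{TB}. It uses neither \eqref{Eq:Track} nor Assumption \ref{A4}, so it applies to all compact convex action sets.

\begin{theorem}\label{Thm:Sum}
Suppose that $\sum\gamma_n=\infty$, $\sum(\gamma_n^2+\gamma_n\alpha_n)<\infty$, and $\sum\gamma_n^m\Erw\norm{M_{n+1}}_*^m<\infty$ for some $m\in(1,2]$. Then a.s.\ $(\Lambda_n)$ is bounded and $X_n\to x_*$.
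\end{theorem}

\begin{remark}[Choice of the Augmentation]
For bounded or i.i.d.\ Gaussian noise, the single sequence $\alpha_n=1/\ln(n+2)$ works for all $p\in(0,1]$. A smaller sequence gives a better bound on the average overload. Indeed, \eqref{Eq:Alg} yields $g_r(X_k)\le(\Lambda^r_{k+1}-\Lambda^r_k)/\gamma_k+\alpha_k\Lambda_k^r$. For non-increasing steps and bounded prices, summation by parts gives
\[
\frac1n\sum_{k<n}g_r(X_k)\le\frac Cn\Big(\frac1{\gamma_n}+\sum_{k<n}\alpha_k\Big).
\]
With $p=1/2$ and $\alpha_n=\gamma_n\ln^2(n+2)$, the actions converge and this bound is a.s.\ $O(\ln^2(n)/\sqrt n)$.
\end{remark}

\begin{remark}[Relation to the Proof in \cite{TB}]
The recurrence argument in the arXiv version of \cite{TB} treats the operator $(x,\lambda)\mapsto(v(x)-\nabla g(x)^\T\lambda,\,g(x))$ as strictly monotone and the multiplier as unique. The first property fails for any two points with the same $x$, and the second fails in the game of Section \ref{Sec:Non}. We use neither, so Theorem \ref{Thm:Sum} also closes this gap.
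\end{remark}

\subsection{Bound for the Primal-Dual Iterate}
Define $d(x)=\inn{v(x)}{x_*-x}+\inn{\lambda_*}{g(x)}$. Convexity of $g$ and $\inn{\lambda_*}{g(x_*)}=0$ give
\begin{equation}\label{Eq:d}
d(x)\ge\inn{v_*-v(x)}{x-x_*}+\inn{w}{x_*-x}.
\end{equation}
Both terms are non-negative, and the first is positive for $x\ne x_*$. Hence the continuous function $d\ge0$ vanishes exactly at $x_*$. To collect the error terms, put
\[
\rho(x)=\norm{x-x_*}+\norm{v(x)-v_*}_*+|g(x)-g(x_*)|+|\nabla g(x)-A|+|\psi(x)-\psi(x_*)|,
\]
and along the iterates put
\[
d_n=d(X_n)-\inn{\Lambda_n}{g(x_*)}\ge d(X_n),\qquad\rho_n=\rho(X_n)+\sum_{r\notin I}\Lambda_n^r.
\]
For $\epsilon>0$, the function $d$ is bounded away from zero on the compact set $\{\rho\ge\epsilon\}$. Also $g_r(x_*)<0$ for $r\notin I$. Thus there is a constant $C_\epsilon$ with
\begin{equation}\label{Eq:Absorb}
\rho_n\le\epsilon+C_\epsilon d_n\qquad\text{for all }n.
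\end{equation}
As in \cite{TB}, we start from the energy $E_n=F(x_*,Y_n)+\frac12|\Lambda_n-\lambda_*|^2$.

\begin{lemma}\label{Lem:Step}
Let $\xi_n(z)=\gamma_n\inn{M_{n+1}}{X_n-z}+C_0\gamma_n^2(1+\norm{M_{n+1}}_*^2)$ with a sufficiently large deterministic $C_0$. For all $z\in\X$,
\begin{align}
F(z,Y_{n+1})&\le F(z,Y_n)+\gamma_n\inn{v(X_n)-\nabla g(X_n)^\T\Lambda_n}{X_n-z}+\tfrac{C_1^2}K\gamma_n^2|\Lambda_n|^2+\xi_n(z),\label{Eq:a}\\
E_{n+1}&\le E_n-\gamma_nd_n-\gamma_n\alpha_n\inn{\Lambda_n-\lambda_*}{\Lambda_n}+\gamma_n^2\big(\alpha_n^2+\tfrac{C_1^2}K\big)|\Lambda_n|^2+\xi_n(x_*).\label{Eq:b}
\end{align}
If \eqref{Eq:Track} holds, then for large $n$,
\begin{equation}\label{Eq:c}
E_{n+1}\le E_n-\gamma_nd_n-\tfrac12\gamma_n\alpha_n\big(|\Lambda_n-\lambda_*|^2-|\lambda_*|^2\big)+\xi_n(x_*).
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{Eq:a} follows from \eqref{Eq:F2} and the boundedness of $v$. Since the projection is non-expansive,
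\[
\tfrac12|\Lambda_{n+1}-\lambda_*|^2\le\tfrac12|\Lambda_n-\lambda_*|^2+\gamma_n\inn{\Lambda_n-\lambda_*}{g(X_n)-\alpha_n\Lambda_n}+\gamma_n^2\big(|g(X_n)|^2+\alpha_n^2|\Lambda_n|^2\big).
\]
Add \eqref{Eq:a} with $z=x_*$, use $g(X_n)+\nabla g(X_n)(x_*-X_n)\le g(x_*)$ and $\Lambda_n\ge0$, and enlarge $C_0$. This gives \eqref{Eq:b}. The identity $2\inn{\Lambda_n-\lambda_*}{\Lambda_n}=|\Lambda_n-\lambda_*|^2+|\Lambda_n|^2-|\lambda_*|^2$ then gives \eqref{Eq:c}.
\end{proof}

\subsection{Control over Noise}
\begin{lemma}\label{Lem:Chow}
Suppose that $\sum\gamma_n^m\Erw\norm{M_{n+1}}_*^m<\infty$ for some $m\in(1,2]$, and let $(U_n)$ be bounded and adapted. Then $\sum\gamma_n^2\norm{M_{n+1}}_*^2$ and $\sum\gamma_n\inn{M_{n+1}}{U_n}$ converge a.s.
\end{lemma}
\begin{proof}
A.s.\ the sequence $(\gamma_n\norm{M_{n+1}}_*)$ lies in $\ell^m\subset\ell^2$. The second claim follows from Chow's theorem \cite[Thm.~2.17]{HH}: for $m\in[1,2]$, a martingale converges a.s.\ on the event that the conditional $m$-th absolute moments of its increments are summable.
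\end{proof}

When these series diverge, we control them on blocks. Let $(\beta_n)$ be deterministic, positive, and bounded, with $\sum\gamma_n\beta_n=\infty$ and $\gamma_n\ln n=o(\beta_n)$. Put $n_0=0$, and let $n_{i+1}$ be the first index with $\sum_{k=n_i}^{n_{i+1}-1}\gamma_k\beta_k\ge1$. We call $W_i=\{n_i,\dots,n_{i+1}-1\}$ the \emph{$\beta$-blocks}. Note that $\sum_{k\in W_i}\gamma_k\beta_k\to1$.

\begin{lemma}\label{Lem:Noise}
If the noise has order $m\in(1,\infty]$ and \eqref{Eq:Step} holds, then a.s.
\[
\nu_i:=\sum_{k\in W_i}\gamma_k^2(1+\norm{M_{k+1}}_*^2)+\max_{n_i\le a\le b\le n_{i+1}}\bigg(\Big\|\sum_{k=a}^{b-1}\gamma_kM_{k+1}\Big\|_*+\Big|\sum_{k=a}^{b-1}\gamma_k\inn{M_{k+1}}{X_k}\Big|\bigg)\longrightarrow0.
\]
\end{lemma}
\begin{proof}
Since $k\ge i$ on $W_i$, both $s_i:=\sum_{k\in W_i}\gamma_k^2$ and $\max_{k\in W_i}\gamma_k$ are $o(1/\ln i)$. For $m\le2$, the claim now follows from Lemma \ref{Lem:Chow}.

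Let $m>2$. For an adapted sequence with $\norm{U_k}\le1$, put $\zeta_k=\gamma_k\norm{M_{k+1}}_*$ and $\chi_k=\gamma_k\inn{M_{k+1}}{U_k}+\zeta_k^2$. It suffices to show that a.s.
\begin{equation}\label{Eq:Chi}
\limsup_{i\to\infty}\ \max_{n_i\le b\le n_{i+1}}\sum_{k=n_i}^{b-1}\chi_k\le0.
\end{equation}
Indeed, we may then take $U_k=0$, and fixed positive and negative multiples of $X_k$ and of the coordinate vectors.

Fix $\epsilon\in(0,1)$ and put $\chi_k'=\chi_k\mathbf 1\{\zeta_k\le\epsilon/4\}$. A.s.\ $\chi'_k=\chi_k$ for large $k$. This follows from Markov's inequality and the Borel--Cantelli lemma if $m<\infty$, and from $\gamma_k\to0$ if $m=\infty$. Moreover,
\[
|\chi_k'|\le\min\{2\zeta_k,\epsilon/2\},\qquad\Erw_k\chi_k'\le\Erw_k\big[\zeta_k\mathbf 1\{\zeta_k>\epsilon/4\}+\zeta_k^2\big]\le(1+4/\epsilon)\sigma^2\gamma_k^2.
\]
Let $t_i=\sum_{k\in W_i}\gamma_k^m$, with $t_i=0$ if $m=\infty$, and define $\theta_i$ by $e^{-\epsilon\theta_i}=t_i+i^{-2}$. Then $\theta_i\to\infty$ and $\theta_i\le(2/\epsilon)\ln i$. We have $e^u\le1+u+u^2$ for $u\le1$, and $e^u\le u^me^{\epsilon\theta_i/2}$ for $1<u\le\epsilon\theta_i/2$. Hence, for large $i$ and $k\in W_i$,
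\[
\Erw_ke^{\theta_i\chi_k'}\le1+a_k,\qquad a_k:=C\theta_i^2\gamma_k^2+C\theta_i^me^{\epsilon\theta_i/2}\gamma_k^m,
\]
with $C$ deterministic. If $m=\infty$, the last term is absent, because $\theta_i|\chi'_k|\le1$ for large $i$. Now $\theta_i^2s_i=o(\theta_i)$, and for finite $m$ we have $\theta_i^me^{\epsilon\theta_i/2}t_i\le\theta_i^me^{-\epsilon\theta_i/2}\to0$. Therefore $\sum_{k\in W_i}a_k\le\epsilon\theta_i$ for large $i$. The maximal inequality for the non-negative supermartingale $\exp\sum_{k=n_i}^{b-1}(\theta_i\chi_k'-a_k)$ gives
\[
\mathbb P\Big(\max_{n_i\le b\le n_{i+1}}\sum_{k=n_i}^{b-1}\chi_k'\ge2\epsilon\Big)\le e^{-\epsilon\theta_i}=t_i+i^{-2}.
\]
This is summable in $i$. Applying the Borel--Cantelli lemma for a sequence $\epsilon\to0$ proves \eqref{Eq:Chi}.
\end{proof}

In particular, the sum of $\xi_k(z)$ over any subinterval of $W_i$ is $O(\nu_i)$. By summation by parts, the same is true of the sum of $\alpha_k\xi_k(z)$ if $(\alpha_k)$ is bounded and is monotone on $W_i$.

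\subsection{Correction of the Energy}
The augmentation term in \eqref{Eq:b} can be positive, and its weights $\gamma_n\alpha_n$ are not summable under \eqref{Eq:Slow}. We will complete it to a negative square by adding Fenchel couplings with the vertices of $\X$.

Let $\X$ be a polytope with vertices $z_1,\dots,z_J$, and put $e_j=z_j-x_*$. We call $c\in\R^J_{\ge0}$ \emph{balancing} if $h=\sum_jc_je_j$ satisfies
\begin{equation}\label{Eq:Bal}
(Ah)_r\le\lambda_*^r\quad(r\in I),\qquad\inn{v_*}h\ge|\lambda_*|^2.
\end{equation}
For each subset of $[J]$ that is the support of a balancing vector, fix one such vector. Let $\mathcal B$ be the resulting finite set.

\begin{lemma}\label{Lem:Geo}
Let $\X$ be a polytope.
\begin{enumerate}
\item $\mathcal B$ is non-empty.
\item If a sequence in $\R^J_{\ge0}$, supported in $S\subset[J]$, satisfies \eqref{Eq:Bal} up to errors tending to zero, then some member of $\mathcal B$ is supported in $S$.
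\item Every $x\in\X$ has a representation $x-x_*=\sum_j\pi_j(x)e_j$ with $\pi_j(x)\ge0$ such that
\begin{equation}\label{Eq:Compl}
\sum_j\pi_j(x)F(z_j,y)\le C\rho(x)\qquad\text{whenever }\Phi(y)=x,
\end{equation}
where $C$ does not depend on $x$ or $y$.
\end{enumerate}
\end{lemma}

We also need an elementary form of the invariance principle.

\begin{lemma}\label{Lem:Inv}
Let $a_i,\Delta_i,\eta\ge0$ and $a_{i+1}\le a_i-\Delta_i+o(1)$. Suppose that $\limsup a_{i+1}\le\eta$ along every subsequence on which $\Delta_i\to0$. Then $\limsup_{i\to\infty}a_i\le\eta$.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, there is $\delta>0$ such that, for large $i$, $\Delta_i\le\delta$ implies $a_{i+1}\le\eta+\epsilon$. Thus $a_{i+1}\le\max\{\eta+\epsilon,\,a_i-\delta/2\}$ for large $i$, and eventually $a_i\le\eta+\epsilon$.
\end{proof}

\subsection{Convergence Proofs}
\begin{proof}[Proof of Theorem \ref{Thm:Slow}]
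By Proposition \ref{Prop:Poly}, $\X$ is a polytope. We use the blocks with $\beta_n=\alpha_n$, fix a sample path with $\nu_i\to0$, and consider only large indices. Condition \eqref{Eq:Slow} implies \eqref{Eq:Track}.

\emph{Step 1: The prices are bounded.}
By reciprocity there is $\delta>0$ such that $F(x_*,y)\ge1$ implies $d(\Phi(y))\ge\delta$. Put $\bar E=2+|\lambda_*|^2/2$. If $E_n>\bar E$, then either $d_n\ge\delta\ge\alpha_n(1+|\lambda_*|^2/2)$, or $|\Lambda_n-\lambda_*|^2\ge2+|\lambda_*|^2$. In both cases \eqref{Eq:c} gives
\[
E_{n+1}\le E_n-\gamma_n\alpha_n+\xi_n(x_*).
\]
If $E_n\le\bar E$, it gives $E_{n+1}\le\bar E+o(1)$. For $n_i\le b\le n_{i+1}$, sum from the last $k\in[n_i,b)$ with $E_k\le\bar E$, or from $n_i$ if there is none. Uniformly in $b$, we get
\[
E_b\le\max\Big\{\bar E,\ E_{n_i}-\sum_{k=n_i}^{b-1}\gamma_k\alpha_k\Big\}+o(1).
\]
Taking $b=n_{i+1}$ shows that $(E_{n_i})$ is bounded. Hence $(E_n)$ and $(\Lambda_n)$ are bounded.

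\emph{Step 2: The corrected energy almost decreases.}
For $c\in\mathcal B$, define
\[
V_n(c)=E_n+\alpha_n\sum_jc_jF(z_j,Y_n)\ge E_n.
\]
Because the prices are bounded,
\[
\inn{v(X_n)-\nabla g(X_n)^\T\Lambda_n}{X_n-z_j}\le-\inn{v_*}{e_j}+\sum_{r\in I}\Lambda_n^r(Ae_j)_r+C\rho_n.
\]
By \eqref{Eq:Bal}, the sum of the right-hand sides with weights $c_j$ is at most $\inn{\Lambda_n-\lambda_*}{\lambda_*}+C\rho_n$. Multiply \eqref{Eq:a} for $z=z_j$ by $\alpha_nc_j$, sum over $j$, and add \eqref{Eq:b}. Since $\alpha_{n+1}\le\alpha_n$ and $F\ge0$, this yields
\begin{align*}
V_{n+1}(c)\le{}&V_n(c)-\gamma_nd_n-\gamma_n\alpha_n|\Lambda_n-\lambda_*|^2+C\gamma_n\alpha_n\rho_n\\
&+C\gamma_n^2+\xi_n(x_*)+\alpha_n\sum_jc_j\xi_n(z_j).
\end{align*}
The second line sums to $O(\nu_i)$ over any subinterval of $W_i$. By \eqref{Eq:Absorb} and $\alpha_n\to0$, for every $\epsilon>0$ we eventually have $C\alpha_n\rho_n\le\epsilon\alpha_n+d_n/2$. Put $V_n=\min_{c\in\mathcal B}V_n(c)$, and sum with the vector $c$ that attains $V_{n_i}$. We obtain
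\begin{equation}\label{Eq:Desc}
\max_{n\in W_i}E_n\le V_{n_i}+o(1),\qquad V_{n_{i+1}}\le V_{n_i}-\Delta_i+o(1),
\end{equation}
where $\Delta_i=\sum_{k\in W_i}\gamma_k\big(d_k/2+\alpha_k|\Lambda_k-\lambda_*|^2\big)$.

By \eqref{Eq:Desc}, \eqref{Eq:F1}, and Lemma \ref{Lem:Inv}, it remains to show that $V_{n_{i+1}}\to0$ along every subsequence with $\Delta_i\to0$. It is enough to find, within any such subsequence, a further one with this property. All limits below are taken along such a subsequence. We write $b=n_{i+1}$ and may assume that
\[
\alpha_bF(z_j,Y_b)\to\kappa_j\in[0,\infty]\qquad\text{for every }j\in[J].
\]

\emph{Step 3: The energy $E_k$ is small on a final part of the block.}
By \eqref{Eq:Absorb} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:L1}
\sum_{k\in W_i}\gamma_k\alpha_k\big(\rho_k+|\Lambda_k-\lambda_*|\big)\to0.
\end{equation}
The indices $a\in W_i$ for which $\ell:=\sum_{k=a}^{b-1}\gamma_k\alpha_k\ge1/2$ have total weight $\sum\gamma_a\alpha_a\ge1/2$. We can therefore choose such an $a=a(i)$ with $\rho_a+|\Lambda_a-\lambda_*|\to0$. Reciprocity gives $E_a\to0$. Summing \eqref{Eq:b} and using \eqref{Eq:L1}, we get
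\begin{equation}\label{Eq:Unif}
\max_{a\le k\le b}E_k\to0.
\end{equation}

\emph{Step 4: The actions provide an almost balancing vector.}
Put
\[
\bar c_j=\frac1\ell\sum_{k=a}^{b-1}\gamma_k\pi_j(X_k),\qquad\bar h=\sum_j\bar c_je_j=\frac1\ell\sum_{k=a}^{b-1}\gamma_k(X_k-x_*).
\]
The price update and \eqref{Eq:Unif} give
\[
\sum_{k=a}^{b-1}\gamma_kg_r(X_k)\le\Lambda_b^r-\Lambda_a^r+\sum_{k=a}^{b-1}\gamma_k\alpha_k\Lambda_k^r=\ell\lambda_*^r+o(1).
\]
If $\lambda_*^r>0$, the inequality is an equality, because $\Lambda_k^r>0$ for $a\le k\le b$ and the projection is inactive. Convexity gives $(A(X_k-x_*))_r\le g_r(X_k)$ for $r\in I$. Monotonicity gives $\inn{v_*}{X_k-x_*}\ge\inn{\lambda_*}{g(X_k)}-d(X_k)$. Since $\sum_{k\in W_i}\gamma_kd(X_k)\le2\Delta_i$, it follows that
\begin{equation}\label{Eq:Almost}
(A\bar h)_r\le\lambda_*^r+o(1)\quad(r\in I),\qquad\inn{v_*}{\bar h}\ge|\lambda_*|^2-o(1).
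\end{equation}

\emph{Step 5: If $\kappa_j>0$, then $\bar c_j\to0$.}
All the numbers $\inn w{e_1},\dots,\inn w{e_J}$ are non-positive. If $\inn w{e_j}<0$, then \eqref{Eq:d} gives $d(X_k)\ge\pi_j(X_k)|\inn w{e_j}|$, so $\bar c_j=O(\Delta_i)$.

Suppose that $\inn w{e_j}=0$. Then
\[
|\inn{v(X_l)-\nabla g(X_l)^\T\Lambda_l}{e_j}|\le C(\rho_l+|\Lambda_l-\lambda_*|).
\]
Since $\alpha_b\le\alpha_l$ for $l\in W_i$, \eqref{Eq:L1} and $\nu_i\to0$ show that $\alpha_b\inn{Y_b-Y_k}{e_j}\to0$ uniformly in $a\le k\le b$. By the definition of $F$,
\[
F(z_j,Y_k)-F(z_j,Y_b)=\inn{Y_b-Y_k}{e_j}+F(x_*,Y_k)-F(x_*,Y_b).
\]
Together with \eqref{Eq:Unif}, this shows that eventually
\[
\alpha_kF(z_j,Y_k)\ge\alpha_bF(z_j,Y_k)\ge\tfrac12\min\{\kappa_j,1\}\qquad(a\le k\le b).
\]
Now \eqref{Eq:Compl} gives $\pi_j(X_k)\le C\alpha_k\rho_k$, and \eqref{Eq:L1} gives $\bar c_j\to0$.

\emph{Step 6: Conclusion.}
Let $S=\{j:\kappa_j=0\}$. By Step 5, \eqref{Eq:Almost} remains true when the coordinates of $\bar c$ outside $S$ are set to zero. Lemma \ref{Lem:Geo} provides $c\in\mathcal B$ supported in $S$. Hence
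\[
V_b\le E_b+\sum_{j\in S}c_j\,\alpha_bF(z_j,Y_b)\to0,
\]
which is what Step 2 required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Sum}]
By Lemma \ref{Lem:Chow}, a.s.\ the series $\sum\gamma_n^2\norm{M_{n+1}}_*^2$ and $\sum\gamma_nM_{n+1}$ converge, and $T_n=\sum_{k\ge n}\gamma_k\inn{M_{k+1}}{X_k-x_*}$ tends to zero. Fix such a path, and put $E_n'=E_n+T_n+\sup_k|T_k|\ge E_n$. Insert $-\inn{\Lambda_n-\lambda_*}{\Lambda_n}\le|\lambda_*|^2/4$ and $|\Lambda_n|^2\le4E_n+2|\lambda_*|^2$ into \eqref{Eq:b}. This gives a pathwise inequality of Robbins--Siegmund type \cite{RS},
\[
E'_{n+1}\le(1+a_n)E_n'-\gamma_nd_n+b_n,
\]
with summable $a_n,b_n\ge0$. Thus $(E_n)$ and $(\Lambda_n)$ are bounded, and $\sum\gamma_nd_n<\infty$.

Since $\Phi$ is Lipschitz, $\norm{X_k-X_n}\le C\sum_{l=n}^{k-1}\gamma_l+o(1)$ as $n\to\infty$, uniformly in $k\ge n$. Suppose that $n$ is large and $\norm{X_n-x_*}\ge3\epsilon$. Then $\norm{X_k-x_*}\ge\epsilon$ as long as $\sum_{l=n}^{k-1}\gamma_l\le\epsilon/C$, and so
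\[
\sum_{k\ge n}\gamma_kd_k\ge\frac\epsilon C\min\{d(x):x\in\X,\ \norm{x-x_*}\ge\epsilon\}>0.
\]
The left-hand side tends to zero, so this happens for only finitely many $n$.
\end{proof}

\section{Non-Convergence Analysis}\label{Sec:Non}
There are two obstructions to convergence. The first is the familiar one of rare large errors, and does not involve the prices.

\begin{proposition}\label{Prop:Tail}
Let $m\in(1,\infty)$ and $\sigma>0$, and let $(\gamma_n)$ be bounded with $\sum\gamma_n^m=\infty$. There is an instance satisfying Assumptions \ref{A1}--\ref{A4}, with noise of order $m$, in which $X_n\not\to x_*$ a.s.\ for every choice of $(\alpha_n)$.
\end{proposition}
\begin{proof}
Take $\X=[-1,1]$, $\psi(x)=x^2/2$, $v(x)=-x$, $g\equiv-1$, and $Y_0=\Lambda_0=0$. Let the $M_{n+1}$ be independent and symmetric, with $|M_{n+1}|=1/\gamma_n$ with probability $\min\{1,(\sigma\gamma_n)^m\}$ and $M_{n+1}=0$ otherwise. By the second Borel--Cantelli lemma, a.s.\ $\gamma_n|M_{n+1}|=1$ infinitely often. But $X_n\to x_*=0$ would force $Y_n\to0$, and hence $\gamma_nM_{n+1}=Y_{n+1}-Y_n+\gamma_nX_n\to0$.
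\end{proof}

The second obstruction is specific to pricing. An agent resting on the boundary of her action set keeps accumulating score, so she reacts to a change of price only after a long delay. Meanwhile, the fluctuations of another agent raise a curved load and move the price by an amount of order $\gamma_n^2$ per round. An augmentation $\alpha_n=O(\gamma_n)$ cannot always offset this drift.

\begin{theorem}\label{Thm:Counter}
Let $\gamma_n=\gamma(n+1)^{-p}$ with $p\in(0,1/2]$, let $0\le\alpha_n\le\kappa\gamma_n$ for some $\kappa$, and let $\sigma>0$. There are a strongly monotone quadratic game with two agents, one resource, and Euclidean regularizers, satisfying Assumptions \ref{A1}--\ref{A4}, and a noise bounded by $\sigma$, such that $(X_n)$, started from $Y_0=0$ and $\Lambda_0=0$, converges on no sample path.
\end{theorem}
\begin{proof}
Take $\X_1=[0,1]$, $\X_2=[-1,1]^2$, $\psi(x)=|x|^2/2$, and
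\[
u_1(x)=-x^{(1)}-\tfrac12(x^{(1)})^2,\qquad u_2(x)=-\tfrac12|x^{(2)}|^2,\qquad g(x)=\tfrac12|x^{(2)}|^2-x^{(1)}.
\]
Assumptions \ref{A1}--\ref{A4} hold, $x_*=0$, and $\mathcal M=[0,1]$. It suffices to construct some bounded noise. Indeed, replacing $\X$, $u_i$, $g$, $M_n$ by $\epsilon\X$, $\epsilon^2u_i(\cdot/\epsilon)$, $\epsilon g(\cdot/\epsilon)$, $\epsilon M_n$ multiplies the whole trajectory by $\epsilon$.

\emph{The noise.}
Put $U=8(3\kappa+200/\gamma^2)$. Agent 1 observes no noise. The noise $M^{(2)}_{n+1}$ has length $\sqrt{2\mu_n}$, is orthogonal to $Y_n^{(2)}$, and has an independent fair sign. A fixed axis is used when $Y_n^{(2)}=0$. The deterministic numbers $\mu_n\in\{0,U\}$ are chosen below. Write $y_n=Y_n^{(1)}$, $x_n=\Pi_{[0,1]}(y_n)$, and $\phi_n=|Y_n^{(2)}|^2/2$. As long as $\phi_n\le1/2$, these quantities obey the deterministic recursion
\begin{equation}\label{Eq:Rec}
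\begin{split}
y_{n+1}&=y_n+\gamma_n(\Lambda_n-1-x_n),\\
\phi_{n+1}&=\big(1-\gamma_n(1+\Lambda_n)\big)^2\phi_n+\gamma_n^2\mu_n,\\
\Lambda_{n+1}&=\max\{0,\ \Lambda_n+\gamma_n(\phi_n-x_n-\alpha_n\Lambda_n)\}.
\end{split}
\end{equation}
Fix a large integer $s_0$ and put $\mu_n=0$ for $n<s_0$. Then $y_{s_0}\le0$ and $\phi_{s_0}=\Lambda_{s_0}=0$. Below, $o(1)$ refers to $s_0\to\infty$ and is uniform over all later times.

We will choose $\mu_n=U$ only when $\Lambda_n<2$. This ensures
\begin{equation}\label{Eq:Apriori}
\phi_n\le2U\gamma_n\le\tfrac12,\qquad\Lambda_n+\phi_n\le2+3U\gamma_{s_0}\le3\qquad(n\ge s_0).
\end{equation}
Indeed, if \eqref{Eq:Apriori} holds at time $n$, then
\begin{equation}\label{Eq:Phi}
(1-8\gamma_n)\phi_n\le\phi_{n+1}-\gamma_n^2\mu_n\le(1-\gamma_n)\phi_n,\qquad\Lambda_{n+1}+\phi_{n+1}\le\Lambda_n+\phi_n+\gamma_n^2\mu_n.
\end{equation}
Hence $\phi_{n+1}\le2U\gamma_n(1-\gamma_n/2)\le2U\gamma_{n+1}$, because $\gamma_{n+1}/\gamma_n\ge1-1/n$ and $n\gamma_n\to\infty$. Also, $\Lambda_n+\phi_n$ can increase only when $\Lambda_n<2$, and then to at most $2+3U\gamma_n$. This proves \eqref{Eq:Apriori} by induction.

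Call $s\ge s_0$ a \emph{starting time} if $y_s\le0$ and $\Lambda_s\le7/8$. In particular, $s_0$ is one. From any starting time $s$, the following three phases lead to a later one.

\emph{Phase 1: The score accumulates.}
Put $\mu_n=0$ for $s\le n<2s$. By \eqref{Eq:Phi}, $\Lambda_n\le7/8+\phi_s\le9/10$ during this phase. Therefore $y_{2s}\le-s\gamma_{2s}/10$.

\emph{Phase 2: The price rises.}
This phase runs from time $2s$ to the first later time $s'$ with $y_{s'}>0$. Let $H_n=\Lambda_n+\phi_n/8$. Put $\mu_n=U$ if $H_n<2$, and $\mu_n=0$ otherwise. For $2s\le n<s'$ we have $x_n=0$, so \eqref{Eq:Rec}--\eqref{Eq:Phi} give
\[
H_{n+1}\ge H_n+\gamma_n^2(\mu_n/8-3\kappa).
\]
Thus $H_n$ never drops by more than $3\kappa\gamma_n^2$ in one step. When $H_n<2$, it grows by at least $200\gamma_n^2/\gamma^2\ge200/(n+1)$. This is where $p\le1/2$ is needed.

The score $y_n$ grows by at most $2\gamma_{2s}$ per step, so $s'>2s+\lfloor s/20\rfloor$. Since $\lfloor s/20\rfloor\cdot200/(3s)>2$, the sequence $H_n$ reaches $2$ before time $s'$. From then until $s'$, we have $H_n\ge2-o(1)$, and hence $\Lambda_n=2+o(1)$ by \eqref{Eq:Apriori}. The score then grows by at least $\gamma_n/2$ per step. So $s'$ is finite, and
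\[
(y_{s'},\Lambda_{s'})=(0,2)+o(1).
\]

\emph{Phase 3: Agent 1 reacts.}
Put $\mu_n=0$ for $s'\le n<s''$, where $s''$ is the first index with $\sum_{n=s'}^{s''-1}\gamma_n\ge4$. Consider the globally Lipschitz system
\[
\dot y=\Lambda-1-\Pi_{[0,1]}(y),\qquad\dot\Lambda=-\Pi_{[0,1]}(y),\qquad(y,\Lambda)(0)=(0,2).
\]
Up to time $t_1=2\pi/\sqrt3<4$, its solution is
\[
y(t)=\tfrac2{\sqrt3}e^{-t/2}\sin(\sqrt3\,t/2),\qquad\Lambda=1+y+\dot y.
\]
The maximum of $y$ is $e^{-\pi/(3\sqrt3)}\in(0.54,0.55)$, and $\Lambda$ decreases to $1-e^{-\pi/\sqrt3}\in(0.83,0.84)$. After $t_1$, $\Lambda$ is constant and $y$ is negative.

While $\Lambda_n\ge1/2$, the recursion for $(y_n,\Lambda_n)$ is Euler's scheme for this system, with the vector field perturbed by $\phi_n-\alpha_n\Lambda_n=o(1)$. By the discrete Gr\"onwall inequality, it stays within $o(1)$ of the solution throughout the phase. For $s_0$ large enough, it follows that $x_n>1/2$ for some $n\in[s',s'']$, and that $s''$ is a starting time.

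Repeating the three phases, we find that $x_n=0$ infinitely often and $x_n>1/2$ infinitely often, whatever the signs of the noise.
\end{proof}

In this game $K=1$ and we may take $C_1=\sqrt3$, also after rescaling. The example therefore includes the schedules $\alpha_n=\kappa\gamma_n$ with $\kappa>6$, which satisfy \eqref{Eq:Track}.

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Assume 2). If $q<p$ and $p+q\le1$, Theorem \ref{Thm:Slow} gives the convergence of actions and prices. In all other cases allowed by 2), we have $p>1/2$ and $p+q>1$, and Theorem \ref{Thm:Sum} applies with the exponent $\min\{m,2\}$. Conversely, 1) is contradicted by Proposition \ref{Prop:Tail} if $pm\le1$, and by Theorem \ref{Thm:Counter} if $p\le1/2$ and $q\ge p$.
\end{proof}

The same results tell the operator exactly which learning rates can be accommodated.

\begin{corollary}
Let $m\in(1,\infty)$, and let $(\gamma_n)$ be non-increasing with $\sum\gamma_n=\infty$. There is a sequence $(\alpha_n)$ for which statement 1) of Theorem \ref{Thm:Main} holds if and only if $\sum\gamma_n^m<\infty$.
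\end{corollary}
\begin{proof}
Necessity is Proposition \ref{Prop:Tail}. If $\sum\gamma_n^m<\infty$, then $\gamma_n=O(n^{-1/m})$. Put $\tau_n=\sum_{k\le n}\gamma_k$. Since $\sum\gamma_n/\tau_n=\infty$ by the Abel--Dini theorem, Theorem \ref{Thm:Slow} applies with $\alpha_n=\max\{1/\ln(n+2),\,1/\tau_n\}$.
\end{proof}

\section{Convergence Analysis for Nondegenerate Equilibria}\label{Sec:Nondeg}
Let $\X$ be a polytope. Let $\mathcal L$ be the linear space parallel to the smallest face containing $x_*$, and let $P$ be the orthogonal projection onto $\mathcal L$. We call $x_*$ \emph{nondegenerate} if the vectors $P\nabla g_r(x_*)$, $r\in I$, are linearly independent. In this case the schedule of \cite{TB} can be kept.

\begin{theorem}\label{Thm:Nondeg}
Suppose that Assumption \ref{A4} holds and that $x_*$ is nondegenerate. Let the noise have order $m\in(1,\infty]$, and assume \eqref{Eq:Step}, \eqref{Eq:Track}, $\gamma_n\ln n\to0$, and $\alpha_n\to0$. Then $(X_n,\Lambda_n)\to(x_*,\lambda_*)$ a.s.
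\end{theorem}

\begin{remark}
For affine loads $g(x)=Ax-\bar b$, nondegeneracy holds for all capacity vectors $\bar b$ outside finitely many hyperplanes. To see this, consider each pair of a face and an index set for which independence fails. Fix $\mu\ne0$, supported in the index set, such that $\inn\mu{Ax}$ is constant on the face. This pair can belong to $x_*$ only if $\inn\mu{\bar b}$ equals that constant.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Thm:Nondeg}]
Fix an integer $T\ge1$ and use the blocks with $\beta_n=1/T$, so that $\sum_{k\in W_i}\gamma_k\to T$. Fix a path with $\nu_i\to0$. In this proof, $C$ does not depend on $T$. By \eqref{Eq:c}, the energy increases by at most $o(1)$ over any subinterval of a block, and
\[
E_{n_{i+1}}\le E_{n_i}-\Delta_i+o(1),\qquad\Delta_i:=\sum_{k\in W_i}\gamma_k\big(d_k+\tfrac12\alpha_k|\Lambda_k-\lambda_*|^2\big).
\]
Consider a subsequence with $\Delta_i\to0$. By \eqref{Eq:Absorb} and $|\Lambda_k|\le1+|\lambda_*|+|\Lambda_k-\lambda_*|^2$,
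\[
\sum_{k\in W_i}\gamma_k(\rho_k+\alpha_k|\Lambda_k|)\to0.
\]
For $r\in I$, this sum bounds the total variation of $\Lambda^r_k$ on the block. It also lets us choose $a$ in the first third and $b$ in the last third of $W_i$, measured by the weights $\gamma_k$, with $\rho_a+\rho_b\to0$. Then $\tau:=\sum_{k=a}^{b-1}\gamma_k\ge T/4$ eventually, and reciprocity gives $F(x_*,Y_a)+F(x_*,Y_b)\to0$.

For $x\in\X$, the inequality $F(x,y)\ge0$ reads $\inn y{x-x_*}\le F(x_*,y)+\psi(x)-\psi(x_*)$. The set $\X$ contains a ball of $x_*+\mathcal L$ centered at $x_*$. Hence $|PY_a|+|PY_b|\le C$ eventually, and also $Pw=0$. Summing the score update gives
\[
P(Y_b-Y_a)=-\tau\sum_{r\in I}(\Lambda_b^r-\lambda_*^r)P\nabla g_r(x_*)+o(1+|\Lambda_b|).
\]
By linear independence, and since $\Lambda_b^r\le\rho_b$ for $r\notin I$, we get $|\Lambda_b-\lambda_*|\le C/T+o(1)$. Thus $E_{n_{i+1}}\le E_b+o(1)\le C/T^2+o(1)$. Lemma \ref{Lem:Inv} and the bound within blocks give $\limsup_nE_n\le C/T^2$. Letting $T\to\infty$ completes the proof.
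\end{proof}

\section{Summary, Discussion, and Future Work}
We have determined the polynomial schedules for which MAARP converges a.s.\ under the assumptions of \cite{TB}. If only the variance of the noise is bounded, the range $p>1/2$ cannot be enlarged. With $m>2$ moments, it extends to $p>1/m$, and on the added part convergence is guaranteed exactly when $q<p$. This condition constrains only the damping of the prices, so the operator can meet it without any change in the behavior of the agents.

Our results give no rate for the last iterate. The counterexample uses a curved constraint and noise whose size varies in time. We do not know whether the schedule $q=p\le1/2$ can fail under bounded noise when the constraints are affine or the noise is i.i.d. It is also open whether Theorem \ref{Thm:Slow} extends to action sets that are not polytopes.

\appendix
\subsection{Reciprocity and Polytopes}
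\begin{proof}[Proof of Proposition \ref{Prop:Poly}]
Let $\X$ be a polytope and $z\in\X$. If $x=\Phi(y)$ is close to $z$, then $2x-z\in\X$, and the maximality of $x$ gives $\inn y{x-z}\le\psi(2x-z)-\psi(x)$. Hence
\[
F(z,y)=\psi(z)-\psi(x)+\inn y{x-z}\le\psi(z)-2\psi(x)+\psi(2x-z),
\]
which tends to zero as $x\to z$.

If $\X$ is not a polytope, it has extreme points $a_k\to z$ with $a_k\ne z$. Then $2a_k-z\notin\X$. Put $b_k=\Pi_\X(2a_k-z)$ and $\eta_k=2a_k-z-b_k\ne0$. We have $b_k\to z$, and $\eta_k$ is an outer normal of $\X$ at $b_k$. Thus
\[
0\ge2\inn{\eta_k}{a_k-b_k}=|\eta_k|^2-\inn{\eta_k}{b_k-z},
\]
so $\inn{\eta_k}{b_k-z}>0$. Since $\psi^{**}=\psi$ on $\X$, there is $y_k'$ with $F(b_k,y_k')\le1/k$. For $t\ge0$ we have $\psi^*(y_k'+t\eta_k)\le\psi^*(y_k')+t\inn{\eta_k}{b_k}$, and therefore $F(b_k,y_k'+t\eta_k)\le1/k$. On the other hand,
\[
F(z,y_k'+t\eta_k)\ge\psi(z)-\psi(b_k)+\inn{y_k'+t\eta_k}{b_k-z}\to\infty\qquad(t\to\infty).
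\]
Choose $y_k=y_k'+t_k\eta_k$ with $F(z,y_k)\ge1$. By \eqref{Eq:F1}, $\Phi(y_k)\to z$, so reciprocity fails.
\end{proof}

\subsection{Balancing Vectors}
\begin{proof}[Proof of Lemma \ref{Lem:Geo}]
1) The set $\mathcal M$ consists of the $\lambda\ge0$ supported in $I$ with $\inn\lambda{Ae_j}\ge\inn{v_*}{e_j}$ for all $j$. Its least-norm element minimizes the linear function $\inn{\lambda_*}\cdot$ over $\mathcal M$, with value $|\lambda_*|^2$. The dual linear program maximizes $\sum_jc_j\inn{v_*}{e_j}$ over $c\ge0$ subject to $\sum_jc_j(Ae_j)_r\le\lambda_*^r$ for $r\in I$. By strong duality it has a solution of value $|\lambda_*|^2$, and this solution is balancing.

2) Consider the right-hand sides for which the system \eqref{Eq:Bal} has a non-negative solution supported in $S$. They form a finitely generated cone, which is closed. So an exact solution supported in $S$ exists, and $\mathcal B$ contains a vector with the same support.

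3) By Carath\'eodory's theorem, $x-x_*$ is a non-negative combination of linearly independent vectors among the $e_j$. There are finitely many such families, so the coefficients sum to at most $C\norm{x-x_*}$. If their sum exceeds $1$, use instead the coefficients of $x$ as a convex combination of the vertices. In either case,
\[
\sum_{j=1}^J\pi_j(x)\le\min\{1,C\norm{x-x_*}\}.
\]
With $z_0=x_*$ and $\pi_0=1-\sum_{j\ge1}\pi_j$, the point $x$ is the convex combination $\sum_{j\ge0}\pi_jz_j$. If $\Phi(y)=x$, then $\psi^*(y)-\inn yx=-\psi(x)$, and so
\[
\sum_{j=0}^J\pi_jF(z_j,y)=\psi(x_*)-\psi(x)+\sum_{j=1}^J\pi_j\big(\psi(z_j)-\psi(x_*)\big)\le C\rho(x).
\]
Dropping the non-negative term with $j=0$ gives \eqref{Eq:Compl}.
\end{proof}

\end{document}
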